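# How Simply Can Goal Regression Be Compiled into a Relational Neural Network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mao, Lozano-Pérez, Tenenbaum and Kaelbling state that a planning problem of regression width $k$, horizon $T$ and predicate arity $\beta$ has a relational neural network policy of depth $O(T)$ and breadth $(k+1)\beta$. Their proof passes through the optimality of serialized goal regression search, forward width, and a simulation of Iterated Width search. We give a short direct proof that uses none of these: only the last subgoal of each regression rule matters, so the policy is a shortest-path computation. When the network receives the rule set, as the search does, and actions have at most $\beta$ parameters, this gives exactly the stated bound. Without the rule set, the network can build a suitable graph by intersecting states, at breadth $(k+1)\beta+\alpha$ for action arity $\alpha$. A seven-object example shows that the stated bound is false in this second setting.

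## 1 Introduction

A relational neural network applies the same weights to every tuple of objects, so one network can serve as a policy for planning problems of any size. Its cost is governed by its depth $D$ and its breadth $B$, the length of the longest tuples it handles. The main result of Mao et al. (2023), cited below as [M], bounds both in terms of *strong optimally-serializable* (SOS) width. It states that on problems of SOS width $k$, serialized goal regression search (S-GRS) compiles into $\mathit{RelNN}[O(T),(k+1)\beta]$ [M, Thm. 4.2].

The original proof, the only one we know of, is indirect. It shows that S-GRS is optimal, deduces that the forward width is at most $k+1$, and invokes the completeness of the algorithm $\mathrm{IW}(k+1)$. It then simulates that algorithm, choosing one trajectory for each tuple of atoms, and argues that the simulation can be restarted after every action.

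We replace these steps by two observations. First, joining the last subgoal of each rule to its head gives a graph whose paths preserve optimality. A policy only has to follow this graph (Theorem 4.1). Second, STRIPS actions commute with intersection. A network that is not given the rules can therefore intersect the states it finds, and never has to choose among them (Theorem 4.2).

Our statements differ from the printed one in three respects.

- **Breadth.** Theorem 4.1 attains $(k+1)\beta$ for $\alpha\le\beta$ by reading the rule set. The original construction does not read it, and in that setting the printed bound is false (Section 5). Theorem 4.2 is the corrected statement. It loses nothing against the original construction, which stores an extra atom beside each $(k+1)$-tuple and whose update ranges over two such tuples and an action.
- **Width.** The definition of SOS width admits several readings. We measure every subgoal from the initial state, as the arguments in [M, Apps. A.4 and A.6] do. Under the most permissive reading, planning is NP-hard already at width 1 (Section 5).
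- **Inputs.** In Theorem 4.2 the policy sees the initial state as well as the current one. This is unnecessary if the width bound holds at every state visited. We do not prove that it is unnecessary in general.

Section 2 fixes notation, Section 3 extracts the graph, and Section 4 builds the networks. Section 5 contains the two counterexamples, which the proofs do not use.

## 2 Preliminaries: Domains, Problems and Plans

A STRIPS domain has finitely many predicates, of arity at most $\beta$, and finitely many action schemas, with at most $\alpha$ parameters. A state is a set of ground atoms over a finite set of objects. A ground action $a$ has sets of atoms $\mathit{pre}(a)$, $\mathit{eff}_+(a)$ and $\mathit{eff}_-(a)$, which mention only its arguments. It is applicable in $s$ if $\mathit{pre}(a)\subseteq s$, and it leads to
$$s[a]=(s\cup \mathit{eff}_+(a))\setminus \mathit{eff}_-(a).$$

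A problem specifies the objects, an initial state $s_0$ and a goal atom $g\notin s_0$. A *plan for* a set of atoms $t$ is an action sequence that is executable from $s_0$ and ends in a state containing $t$. Let $\mathrm{Opt}(t)$ be the set of shortest plans for $t$, and let $h(t)$ be their length. The horizon is $T=h(\{g\})$, and $\oplus$ denotes concatenation. We assume that every action has a precondition, adding an always-true nullary atom if necessary.

## 3 Goal Regression Rules and Width

### 3.1 Width of Rules and Problems

A regression rule achieves an atom $p$ under a set of constraints $c$ by achieving the preconditions of an action in order and then applying the action. The constraints need not hold in $s_0$. Measured from $s_0$, the constrained goal $p^c$ of [M] is the conjunction $c\cup\{p\}$.

**Definition 3.1 (SOS rules).** A *rule* consists of an action $a$, an atom $p\in\mathit{eff}_+(a)$, a set of atoms $c$, an ordering $p_1,\dots,p_n$ of $\mathit{pre}(a)$, and *subgoals*
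$$t_i\subseteq P_i:=c\cup\{p_1,\dots,p_i\}\qquad(1\le i\le n).$$
Its *head* is $t=c\cup\{p\}$. The rule has *SOS width $k$* if $|c|\le k$, every $|t_i|\le k+1$, and the following hold for all $i$, with $P_0=c$.

- **(S0)** A plan in $\mathrm{Opt}(P_{i-1})$, followed by any shortest continuation that achieves $p_i$ and maintains $P_{i-1}$, lies in $\mathrm{Opt}(P_i)$.
- **(S1)** $\mathrm{Opt}(t_i)\subseteq\mathrm{Opt}(P_i)$.
- **(S2)** $\mathrm{Opt}(P_n)\oplus a\subseteq\mathrm{Opt}(t)$.

Conditions (S0) and (S2) are optimal serializability [M, Def. 3.1], and (S1) is clause (c) of [M, Def. 3.3] for the rule's own constraints. Our proofs never use (S0). In [M], each subgoal has the form $c\cup c_i\cup\{p_i\}$ with $c_i\subseteq\{p_1,\dots,p_{i-1}\}$. We allow any subset of $P_i$, so that a rule can skip a precondition that comes for free.

**Definition 3.2 (SOS width of problems).** A rule set $\mathcal R$ *solves* $t$, inductively, if $t\subseteq s_0$, or if $t$ is the head of a rule in $\mathcal R$ all of whose subgoals $\mathcal R$ solves. A problem has *SOS width $k$* if some set of rules of SOS width $k$ solves $\{g\}$.

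This describes S-GRS with its calls indexed by goal and constraints alone, as in [M, App. A.4].

For example, suppose that in Blocks World C is on A and A is on B. The rule with head $\{\mathit{clear}(\mathrm B)\}$ uses $\mathit{unstack}(\mathrm A,\mathrm B)$, and its last subgoal is $\{\mathit{clear}(\mathrm A),\mathit{handsfree}\}$. That set is the head of a rule that puts C on the table. The only subgoal of this second rule is $\{\mathit{clear}(\mathrm A)\}$, because every shortest plan that clears A ends with C in the hand.

### 3.2 The Graph of Last Subgoals

Put $w=k\beta+\alpha$. A set of atoms, or a triple $(u,a,t)$ of two such sets and an action, is *small* if it mentions at most $w$ objects in total. We regard $(u,a,t)$ as an edge from $u$ to $t$. The graph $G_{\mathcal R}$ has one edge $(t_n,a,t)$ for each rule in $\mathcal R$, from its last subgoal to its head.

**Lemma 3.1.** Let $\mathcal R$ be a set of rules of SOS width $k$ that solves $\{g\}$. Every edge $(u,a,t)$ of $G_{\mathcal R}$ is small and satisfies
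$$\mathrm{Opt}(u)\oplus a\subseteq \mathrm{Opt}(t).\tag{1}$$
In particular, $h(t)=h(u)+1$ whenever $u$ has a plan. Moreover, $G_{\mathcal R}$ contains a path $u_0,\dots,u_T=\{g\}$ with $h(u_j)=j$.

*Proof.* An edge mentions only the objects of $c$ and the arguments of $a$, so it is small. By (S1) and (S2),
$$\mathrm{Opt}(t_n)\oplus a\subseteq\mathrm{Opt}(P_n)\oplus a\subseteq\mathrm{Opt}(t).$$
Start at $\{g\}$ and follow last subgoals down its finite derivation until a subset of $s_0$ is reached. Read forwards, this is a path along which $h$ starts at $0$ and increases by one per edge. ∎

## 4 Policy Realization

### 4.1 Background on Relational Neural Networks

We use the same model as [M] (Dong et al., 2019; Luo et al., 2022). A network in $\mathit{RelNN}[D,B]$ has $D$ layers and keeps a feature vector of bounded dimension for each tuple of at most $B$ objects. A layer may permute coordinates, add a dummy coordinate and aggregate over a coordinate. It then applies a perceptron shared by all tuples of the same length. The inputs are relations, including equality, and the output marks a set of ground actions. A network *solves a problem optimally* if repeatedly executing any marked action reaches $g$ in $T$ steps.

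A fixed first-order formula with $B$ variables takes constantly many layers of breadth $B$. Each subformula gets a $0/1$ feature, the perceptrons evaluate the connectives, and a maximum over one coordinate evaluates $\exists$.

**Small triples as variables.** List the objects of a small triple without repetition and replace them by variables. What remains is one of a bounded number of *patterns*. So a relation on small triples, or on small sets, can be stored as one relation of arity at most $w$ per pattern.

Given one component of a small triple, quantifying over the other two means taking a finite disjunction or conjunction over patterns and quantifying over the distinct objects not yet listed. This uses $w$ variables in all. One further arbitrary atom $q$ takes a choice of predicate and $\beta$ more variables. Tests such as $q\in t$ and $q\in\mathit{pre}(a)$ are then disjunctions of equality conditions.

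**The shortest-path policy.** Let $G$ be a graph whose edges are small triples, and let some of its nodes be declared *active*. The shortest-path policy considers the shortest paths from the set of active nodes to $\{g\}$ and marks their first actions. When these paths have between $1$ and $T$ edges, it is computed by
$$
\begin{aligned}
D_0(t)&\iff t=\{g\},\\
D_{i+1}(u)&\iff \exists(a,t)\,[\,G(u,a,t)\wedge D_i(t)\,],\\
\mathit{Out}_i(a)&\iff \exists(u,t)\,[\,\mathit{Active}(u)\wedge G(u,a,t)\wedge D_i(t)\,].
\end{aligned}\tag{2}
$$
The output is the first nonempty $\mathit{Out}_i$ with $i<T$, which a nullary flag keeps from being overwritten. This is one block of layers of breadth $w$, repeated $T$ times.

In both theorems below, the weights depend only on the domain and $k$, and any upper bound on $T$ can serve as the number of repetitions.

### 4.2 Compilation of S-GRS with Its Rule Set

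S-GRS takes a state, a goal and a rule set as arguments. We first give the network the same information, presenting $\mathcal R$ through the relation $G_{\mathcal R}$.

**Theorem 4.1 (Compilation with the rule set).** Let $\mathcal R$ witness that a problem has SOS width $k$. A network in $\mathit{RelNN}[O(T),\,k\beta+\max(\alpha,\beta)]$ that reads the current state, $g$ and $\mathcal R$ solves the problem optimally. For $\alpha\le\beta$, this class is $\mathit{RelNN}[O(T),(k+1)\beta]$.

*Proof.* Use the shortest-path policy on $G_{\mathcal R}$, calling $u$ active when the current state contains it. The breadth is $\max(w,\beta)$, which is within the bound.

We show by induction that the plan $\sigma$ executed in the first $j\le T$ steps lies in $\mathrm{Opt}(u)$ for some $u$ that has a path to $\{g\}$. For $j=0$, take $u_0$ from Lemma 3.1.

Suppose the claim holds for some $j<T$. Every active $v$ has $h(v)\le j$, so any path from $v$ to $\{g\}$ has length $T-h(v)\ge T-j$. Equality holds for $v=u$. The policy therefore selects an edge $(v,a,t)$ with $h(v)=j$. Hence $\sigma\in\mathrm{Opt}(v)$, and (1) gives $\sigma\oplus a\in\mathrm{Opt}(t)$, where $t$ has a path to $\{g\}$.

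At $j=T$ the remaining path has length $0$, so $g$ holds. ∎

### 4.3 Compilation of S-GRS without Its Rule Set

If $\mathcal R$ is only known to exist, the network has to build its own graph.

**Theorem 4.2 (Compilation from the domain alone).** A network in $\mathit{RelNN}[O(T),(k+1)\beta+\alpha]$ that reads the current state, $g$ and $s_0$ solves every problem of SOS width $k$ and horizon $T$ optimally.

*Proof.* We give some small sets $t$ a permanent *label* $K(t)\supseteq t$. In round $0$, every small $t\subseteq s_0$ gets the label $s_0$. Call a small triple $(u,a,t)$ an *offer to $t$* if $u$ is labelled, $\mathit{pre}(a)\subseteq K(u)$ and $t\subseteq K(u)[a]$. In each of the rounds $1,\dots,T$, all unlabelled sets that have an offer simultaneously get the label
$$K(t)=\bigcap_{\text{offers }(u,a,t)}K(u)[a].$$

*The goal gets a label.* Actions commute with intersections of nonempty families:
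$$\Big(\bigcap_{s\in S}s\Big)[a]=\bigcap_{s\in S}s[a].$$
By induction, every label assigned by round $j$ is therefore the intersection of a nonempty family of states, each reachable in at most $j$ steps.

Now take the path $u_0,\dots,u_T$ of Lemma 3.1. The set $u_0$ is labelled in round $0$. Suppose that $u_j$ is labelled by round $j$, and let $(u_j,a,u_{j+1})$ be the next edge. Each state $s$ in the family for $K(u_j)$ contains $u_j$ and is reached in at most $j=h(u_j)$ steps, hence by a plan in $\mathrm{Opt}(u_j)$. By (1), $\mathit{pre}(a)\subseteq s$ and $u_{j+1}\subseteq s[a]$. Intersecting over $s$ shows that this edge is an offer, so $u_{j+1}$ is labelled by round $j+1$. Thus $\{g\}$ is labelled by round $T$.

*The policy.* Let $G$ consist of the offers $(u,a,t)$ for which $t$ is labelled and $K(t)\subseteq K(u)[a]$. Call a labelled set active when the current state contains its label, and use the shortest-path policy.

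Every set labelled after round $0$ has an incoming edge from a set labelled earlier. So in $s_0$, some active node is within distance $T$ of $\{g\}$. If $(u,a,t)\in G$ and $u$ is active in $s$, then $a$ is applicable and $K(t)\subseteq K(u)[a]\subseteq s[a]$, so $t$ is active in $s[a]$. Each step therefore reduces the distance from the active nodes to $\{g\}$. At distance $0$ the state contains $g$, so the goal is reached within $T$ steps.

*The size.* Write $L(t)$ for "$t$ is labelled" and $K(t,q)$ for "$t$ is labelled and $q\in K(t)$". Initially, $L(t)\iff t\subseteq s_0$ and $K(t,q)\iff L(t)\wedge q\in s_0$. One round is
$$
\begin{aligned}
N(u,a,q)&\iff (K(u,q)\vee q\in\mathit{eff}_+(a))\wedge q\notin\mathit{eff}_-(a),\\
O(u,a,t)&\iff L(u)\wedge\forall q\,[(q\in\mathit{pre}(a)\to K(u,q))\wedge(q\in t\to N(u,a,q))],\\
L'(t)&\iff L(t)\vee\exists(u,a)\,O(u,a,t),\\
K'(t,q)&\iff K(t,q)\vee\big(\neg L(t)\wedge L'(t)\wedge\forall(u,a)\,[O(u,a,t)\to N(u,a,q)]\big).
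\end{aligned}
$$
Each line involves at most one small triple and one atom, and so do the definitions of $G$ and $\mathit{Active}$. The $T$ rounds followed by (2) therefore have depth $O(T)$ and breadth $w+\beta=(k+1)\beta+\alpha$. ∎

**Remark.** Feeding the current state $s$ in place of $s_0$ gives a policy of $(s,g)$ alone. By Theorem 4.2 applied at $s$, it marks optimal actions whenever the problem starting at $s$ has SOS width $k$. The statement in [M] also compares $k+1$ with the size $k_{\mathrm{BWD}}$ of the largest goal set in plain backward search. Appendix A shows that $k+1\le k_{\mathrm{BWD}}$ can always be arranged in our bounds.

## 5 Problem Analysis

**Cycles: breadth $(k+1)\beta$ is not enough without the rules.** Consider the following domain, in which $\alpha=\beta=2$.

| Action | Preconditions | Adds | Deletes |
|---|---|---|---|
| $\mathit{pick}(x)$ | $\mathit{free}$ | $\mathit{at}_0(x)$ | $\mathit{free}$ |
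| $\mathit{move}_i(x,y)$, $i=1,2,3$ | $E(x,y),\ \mathit{at}_{i-1}(x)$ | $\mathit{at}_i(y)$ | none |
| $\mathit{finish}(x)$ | $\mathit{at}_0(x),\ \mathit{at}_3(x)$ | $g$ | none |

Initially $\mathit{free}$ holds, and $E$ is the disjoint union of a directed 3-cycle and a directed 4-cycle. Only one vertex can ever be picked, and $g$ stays reachable exactly when that vertex is on the 3-cycle. The horizon is $T=5$.

**Proposition 5.1.** This problem has SOS width $0$. No network of breadth $2$ that reads only the current state, $g$ and $s_0$ solves it, at any depth.

*Proof.* Fix $v$ on the 3-cycle, and consider the plan that picks $v$, goes round the cycle and finishes. Make one rule for each of its actions, with $c=\emptyset$, $t_i=\{p_i\}$ and the preconditions in the order shown.

Each $\mathit{at}$ atom on this plan has exactly one shortest plan, namely the corresponding prefix. This gives (S0) and (S2). Condition (S1) holds because $E$ never changes and every reachable state containing $\mathit{at}_3(v)$ contains $\mathit{at}_0(v)$. These rules solve $\{g\}$.

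Now sort pairs $(x,y)$ into four types: $x=y$, $E(x,y)$, $E(y,x)$, and the rest. Every $x$ has $1,1,1,4$ partners of these types, and the type of $(x,y)$ determines that of $(y,x)$. By induction over the layers, on the initial input all objects have the same features, and the features of a pair depend only on its type. The network therefore treats all seven $\mathit{pick}$ actions alike, and four of them lead to dead ends. ∎

The example does not depend on our reading of SOS width. Its rules have the format of [M] and carry no constraints. Condition (S1) survives adding any atoms to both sides, and S-GRS also succeeds when it tests subgoals in the current state.

**Satisfiability: subgoals cannot be judged along a single run.** Algorithm 2 of [M] dismisses a subgoal whenever it happens to hold in the current state. Suppose that one successful run of this kind were accepted in place of Definition 3.2.

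Given a CNF formula with $n$ variables and $m$ clauses, take as objects its literals and the positions $0,\dots,n+m$. Initially $\mathit{at}(0)$ and all atoms $\mathit{ok}(\ell)$ hold, and the goal is $\mathit{at}(n+m)$. Step $j$ requires $\mathit{at}(j-1)$ and replaces it by $\mathit{at}(j)$. For $j\le n$, it also deletes $\mathit{ok}(\ell)$ for a chosen literal $\ell$ of variable $j$. For $j>n$, it requires $\mathit{ok}(\ell)$ for a chosen literal of clause $j-n$. Static ternary predicates list the allowed choices, so the domain is fixed. The literals that survive any plan for the goal form a satisfying assignment, and every satisfying assignment arises in this way.

Given such a plan, make one rule per step with $c=\emptyset$. Its subgoals are the static atom, then $\{\mathit{at}(j-1)\}$, and finally $\{\mathit{at}(j-1),\mathit{ok}(\ell)\}$ if $j>n$. Condition (S1) is immediate. Condition (S2) holds because all plans for $\mathit{at}(j)$ have length $j$. Condition (S0) is clear for the first two preconditions. For the third, a shortest continuation is either empty or does not exist, and in the latter case (S0), like the implication in [M, Def. 3.1], is vacuous.

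The run with these rules succeeds, so every satisfiable formula would give a problem of width $1$. A polynomial-time policy for all such problems would imply $\mathrm P=\mathrm{NP}$. Definition 3.2 excludes this argument because it asks for a derivation of the last subgoal too.

## 6 Related Work and Conclusion

SOS width, the compilation statement, and the idea of storing a state beside each tuple inside the network are due to [M]. The path in Lemma 3.1 is a tuple chain in the sense of Lipovetzky and Geffner (2012), and our induction along it parallels the completeness proof for IW; see also Bonet and Geffner (2024). Our chains have one further property: a single action extends *all* optimal plans for a tuple. This is what allows states to be intersected. Song et al. (2026) and Nguyen (2026) show that forward width is hard to compute and to approximate. Our networks never have to verify the width.

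Intersecting facts over all incoming paths is the basic operation of data-flow analysis (Kildall, 1973), and Zhu and Givan (2003) use it to find landmarks in planning. Executing the step nearest the goal whose condition currently holds goes back to the triangle tables of Fikes et al. (1972).

The translation of formulas into layers follows Dong et al. (2019), Barceló et al. (2020) and Luo et al. (2022). Proposition 5.1 uses the standard fact that two-variable counting logic cannot separate the vertices of a regular graph; see Cai et al. (1992). Ståhlberg et al. (2022) and Horčík and Šír (2024) study the limits of this logic in planning.

**Conclusion.** Bounded regression width yields small policy circuits because the last subgoals of the rules form a path that preserves optimality. A network can follow that path when it is given the rules, and can find a substitute by intersecting states when it is not. We leave open whether the additive term $\alpha$ in Theorem 4.2 can be reduced, and whether its input $s_0$ can always be dropped.

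## Appendix A: Connection with Plain Backward Search

Let $a_1,\dots,a_T$ be an optimal plan. Along it, plain backward search visits the goal sets
$$u_T=\{g\},\qquad u_{j-1}=(u_j\setminus\mathit{eff}_+(a_j))\cup\mathit{pre}(a_j),$$
each of size at most $k_{\mathrm{BWD}}$. By backward induction, the first $j$ actions achieve $u_j$, so $a_j$ deletes no atom of $u_j$. Hence any plan for $u_{j-1}$ followed by $a_j$ is a plan for $u_j$. Optimality of the whole plan now gives $h(u_j)=j$, so every edge $(u_{j-1},a_j,u_j)$ satisfies (1).

Since $h(u_j)=j$, the action $a_j$ adds an atom of $u_j$. The edge therefore mentions at most $(k_{\mathrm{BWD}}-1)\beta+\alpha$ objects. So this path satisfies the conclusion of Lemma 3.1 with $k=k_{\mathrm{BWD}}-1$, and that conclusion is all Section 4 uses. Both theorems thus hold with $k+1$ replaced by $\min(k+1,k_{\mathrm{BWD}})$, where Theorem 4.1 receives this path in place of $G_{\mathcal R}$ if $k_{\mathrm{BWD}}$ is the smaller.
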